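# When Does a Helpful Prompt Exist? A √d Threshold for Demonstration Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context demonstrations can make a model worse than zero-shot, and Liu et al. (2024) therefore propose to reject them when none looks helpful. We ask how often rejection is unavoidable. Consider a softmax attention head with $d$-dimensional output whose values are loss gradients. For $2\le k\le\sqrt d$, we prove that the worst-case pool size needed for some prompt of at most $k$ demonstrations to beat zero-shot is $\exp(\tilde\Theta(d/k^2))$. This size is polynomial in $d$ if and only if $k=\Omega(\sqrt d)$. The upper bound holds for every data distribution, every smooth loss, and arbitrary bounded attention logits. Given the test gradient, a polynomial-time method attains it. Both the softmax and joint selection are necessary: with linear attention, or with any rule that ranks demonstrations individually, failures persist up to exponentially large pools.

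## 1 Introduction

In-context learning (ICL) lets a large language model use solved examples without retraining. However, the examples do not always help. Liu et al. (2024) report that one demonstration can spoil problems that the model solves zero-shot. They interpret a demonstration's attention value as a loss gradient and derive a sufficient condition for it to lower the test loss. Their method, LMS3, ranks demonstrations by similarity and stability, and falls back to zero-shot when the best ones look unsuitable.

A rejection may mean that the selector missed a good prompt, or that the pool contains none. This suggests a question: *how large must the pool be, and how many shots must be allowed, before a helpful prompt exists?*

The existing condition cannot show any benefit from extra shots. Its $k$-shot version is the sum of $k$ one-shot inequalities, so whenever it certifies a prompt, it also certifies one member alone. Its derivation removes the softmax and expands the loss to first order. It therefore misses a demonstration that points in a useful direction but overshoots, and it misses the possibility of averaging the overshoot away.

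We keep both the softmax and the finite step. Our contributions are as follows:

- We determine the exponent of the trade-off between pool size and shots up to a factor $\log k$. We locate the threshold for polynomial pools at $k\asymp\sqrt d$, with no logarithmic loss (Theorems 1 and 2).
- We show that this benefit disappears under linear attention, unbounded logits, or individual ranking (Theorem 3).
- We give a selection method that attains the upper bound by measuring the stability of a set of demonstrations.

## 2 Related Work

**In-context Learning.** The reading of attention as a gradient step is due to Dai et al. (2023) and von Oswald et al. (2023). Our question and assumptions come from Liu et al. (2024). Ye et al. (2023) and Gupta et al. (2023) show empirically that selecting sets can beat selecting individuals. Wang et al. (2026) flag queries for which no good context is found, and compute sampling budgets from a given per-query success rate. We know of no earlier distribution-free trade-off between pool size and shots for the existence of a helpful prompt.

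**Gradient Geometry and Spherical Codes.** The interplay of batch size and gradient correlation is familiar in optimization (Yin et al. 2018). The closest extremal problem comes from tuple lattice sieving (Bai et al. 2016). It concerns sets of unit vectors with no short signed sum of at most $k$ members. For fixed $k$ and large $d$, Laarhoven (2026) shows that the largest such sets have size $\exp(\Theta(d\log k/k))$. In our problem the norms are arbitrary, signs cannot be chosen, and the weights depend on the query. The exponent is different, and the bounds must be uniform in $k$.

We use three classical tools: Maurey's sampling argument (Pisier 1981), the linear programming method for spherical codes (Delsarte et al. 1977; Kabatiansky and Levenshtein 1978), and leave-one-out symmetry (Haussler et al. 1994). The main new step is Lemma 2.

## 3 Theoretical Analysis

**Notations.** Let $d\ge3$ be the output dimension of an attention head. A problem $X$, together with its solution, defines a loss $L_X(u)$. Here $u\in\mathbb R^d$ is the change in the head's output caused by the prompt, so $L_X(0)$ is the zero-shot loss. Put $g_X=\nabla L_X(0)$. All maps are measurable, and we assume:

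- **(A1)** $\nabla L_X$ is $\mu$-Lipschitz. Convexity is not required.
- **(A2)** A demonstration $X$ has value $-\eta g_X$, where $0<\eta<2/\mu$. The unlabeled test token has value $0$.
- **(A3)** The unnormalized attention weight of a demonstration $X'$, relative to that of the test token $X$ itself, is an arbitrary function $a(X,X')\in(0,e^\Lambda]$, where $\Lambda\ge0$.

(A1) is the smoothness assumption of Liu et al. (A2) is their value–gradient identity, their Eq. (5), with a descent step size and a zero value for the test token. For example, a head that averages labels $y_i$ under the loss $\frac12\|u-y\|^2$ satisfies both with $\eta=\mu=1$. (A3) does not require the attention to be symmetric or related to the gradients.

Set $\tau=\eta\mu/2\in(0,1)$. Throughout, $c,C>0$ denote constants that depend only on $\tau$.

The test problem $X$ and the pool $X_1,\dots,X_M$ are i.i.d. Write $g=g_X$, $g_i=g_{X_i}$ and $a_i=a(X,X_i)$. A prompt is a nonempty set $S$ of pool indices. Softmax attention changes the output by $-\eta m_S$ and gives the prompt total weight $\sigma_S$, where

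$$m_S=\frac{\sum_{i\in S}a_ig_i}{1+\sum_{i\in S}a_i},\qquad \sigma_S=\frac{\sum_{i\in S}a_i}{1+\sum_{i\in S}a_i}.\tag{1}$$

By (A1),

$$\mathrm{Gain}(S):=L_X(0)-L_X(-\eta m_S)\ \ge\ \eta\big(\langle g,m_S\rangle-\tau\|m_S\|^2\big).\tag{2}$$

Equality holds for the *squared loss* $L_X(u)=\frac\mu2\|u+g_X/\mu\|^2$.

Rejection is *forced* if $g\ne0$ and $\mathrm{Gain}(S)\le0$ for every prompt with $|S|\le k$. Let $R(d,k,M)$ be the supremum of its probability over all distributions and all models satisfying (A1)–(A3). Let $M^*(d,k)$ be the least $M$ with $R(d,k,M)\le1/4$.

### Existence of a helpful prompt

**Theorem 1.** *There is a constant $C$ such that the following holds for all $k\ge2$, with*

$$N=k^{\,C\left(d/k^2+\log(2+\Lambda/\log k)\right)}.$$

*(i) $R(d,k,M)\le N/(M+1)$.*

*(ii) Suppose also that $a\ge e^{-\Lambda}$, and that the nonzero gradient norms are within a factor $2^J$ of one another for an integer $J\ge0$. Then, with probability at least $1-(J+1)N/(M+1)$, either $g=0$ or some prompt with $|S|\le k$ has*

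$$\mathrm{Gain}(S)\ge\frac{\eta(1-\tau)}{2(1+e^\Lambda)}\cdot\frac{\|g\|^2}{k}.$$

The idea is that if many demonstrations align with the test problem and their average still overshoots, then they align more strongly with one another. Alignment cannot increase forever. Hence problems that cannot help each other have few strongly aligned pairs, and this limits their number.

*Proof.* Take $\gamma=0$ for (i) and $\gamma=(1-\tau)/(2k)$ for (ii). Call $S$ *certified* if

$$\langle g,m_S\rangle-\tau\|m_S\|^2>\gamma\sigma_S\|g\|^2.$$

In case (ii) we have $\sigma_S\ge1/(1+e^\Lambda)$. So by (2), it suffices in both cases to find a certified prompt. A singleton $\{i\}$ is certified exactly when

$$\langle g,g_i\rangle-\tau\frac{a_i}{1+a_i}\|g_i\|^2>\gamma\|g\|^2.\tag{3}$$

**Step 1: a selection rule.** Define

$$b=\tau^{-1/3},\quad \varepsilon=\frac{3b}{(b-1)k},\quad t_\ell=\varepsilon b^\ell,\quad T=\lceil\log_bk\rceil,\quad H=\lceil\log_b(ke^\Lambda)\rceil.$$

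Note that $\varepsilon>3/k$ and $t_T>1$. For $0\le\ell<T$, fix a cover of $(1/k,e^\Lambda]$ by $W_\ell=\lceil H/(\ell+1)\rceil$ consecutive intervals of the form $(\alpha,b^{\ell+1}\alpha]$. Given a test gradient $g\neq0$, each interval defines a *cell of level $\ell$*:

$$B=\big\{i:\ \|g_i\|\le\|g\|,\ \ \langle g,g_i\rangle>t_\ell\|g\|^2,\ \ \alpha<a_i\le b^{\ell+1}\alpha\big\}.\tag{4}$$

The *joint stability* of the cell is

$$\mathrm{Stab}(B)=\min\Big\{\Big\|\sum_{i\in B}\pi_ig_i\Big\|^2:\ \sum_{i\in B}\pi_i=1,\ \ 0\le\pi_i\le\frac2k\Big\},\tag{5}$$

with value $\infty$ if $|B|<k/2$.

**Lemma 1.** *If a cell of level $\ell$ has $\mathrm{Stab}(B)\le t_{\ell+2}\|g\|^2$, then it contains a certified prompt of size at most $k$.*

*Proof.* Rescale all gradients so that $\|g\|=1$. Let $\pi$ attain (5), and put $A_0=k\alpha/2$ and $p_i=A_0\pi_i/a_i$. Then $p_i\le1$ and $\sum_ip_i\le k/2$.

Scan $B$ and form groups, opening a new group whenever the total of the $p_i$ in the current one would exceed $1$. Any two consecutive groups have total greater than $1$, so there are at most $k$ groups. Independently in each group, select at most one index, taking $i$ with probability $p_i$. This gives a set $S$ with $|S|\le k$.

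Let $A=\sum_{i\in S}a_i$ and $V=\sum_{i\in S}a_ig_i$. Then $\mathbb EA=A_0$ and $\mathbb EV=A_0\sum_i\pi_ig_i$. By independence of the groups,

$$\mathbb E\|V-\mathbb EV\|^2\le\sum_ip_ia_i^2\le A_0^2\cdot\frac{2b^{\ell+1}}k.$$

Since $t_\ell>\gamma$ and $\mathbb EA^2\ge A_0^2$,

$$\mathbb E\big[(t_\ell-\gamma)A^2-\tau\|V\|^2\big]\ge A_0^2\Big(t_\ell-\tau t_{\ell+2}-\gamma-\frac{2\tau b^{\ell+1}}k\Big)>0.\tag{6}$$

The last inequality uses $t_\ell-\tau t_{\ell+2}=3b^\ell/k$, $\gamma<1/k$ and $\tau b<1$.

Choose an outcome for which the bracket on the left of (6) is positive. Then $S$ is nonempty. Since $\langle g,V\rangle\ge t_\ell A$,

$$(1+A)^2\big(\langle g,m_S\rangle-\gamma\sigma_S-\tau\|m_S\|^2\big)\ge(1+A)(t_\ell-\gamma)A-\tau\|V\|^2>0.\qquad\square$$

Our rule *accepts* if some singleton satisfies (3) or some cell satisfies the hypothesis of Lemma 1. Otherwise it rejects. If it rejects with a given pool, it rejects with every subpool, because shrinking a cell cannot decrease (5).

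Call a finite indexed family of problems with nonzero gradients *stuck* if the rule rejects each member when the other members form the pool.

**Step 2: stuck families have few aligned pairs.**

**Lemma 2.** *For every member $j$ of a stuck family,*

$$\sum_{i\ne j:\ \|g_i\|\le\|g_j\|}\Big(\frac{\langle g_i,g_j\rangle}{\|g_j\|^2}-\varepsilon\Big)_+\le U:=bk\,3^T\binom{H+T}{T}.$$

*Proof.* Call $i\neq j$ an *$\ell$-neighbor* of $j$ if $\|g_i\|\le\|g_j\|$ and $\langle g_i,g_j\rangle>t_\ell\|g_j\|^2$. Let $D_\ell$ be the largest number of $\ell$-neighbors of any member. Put

$$\delta_\ell=t_{\ell+1}-t_\ell=\frac{3b^{\ell+1}}k,\qquad U_\ell=bk+\sum_{s=\ell}^{T-1}\delta_sD_s.$$

Because $t_T>1$, for all $x\le1$ and $0\le\ell\le T$ we have

$$(x-t_\ell)_+\le\sum_{s=\ell}^{T-1}\delta_s\mathbf 1[x>t_s].\tag{7}$$

So the sum in the lemma is at most $U_0$, and it remains to show $U_0\le U$.

Fix a member $j$ and a level $\ell<T$. Treat $j$ as the test problem and rescale so that $\|g_j\|=1$. Every $\ell$-neighbor $i$ has $a_i>1/k$, since otherwise the left side of (3) would exceed $2/k>\gamma$. Thus the $\ell$-neighbors are covered by the $W_\ell$ cells of level $\ell$. We claim that each such cell satisfies

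$$\delta_\ell|B|\le2U_{\ell+1}.\tag{8}$$

If $|B|<k/2$, then $b^\ell<k$ gives $\delta_\ell|B|<2bk$, which implies (8).

Otherwise the uniform weights are admissible in (5). Since the rule rejects,

$$t_{\ell+2}|B|^2<\sum_{i,i'\in B}\langle g_i,g_{i'}\rangle.$$

All norms in $B$ are at most $1$. Hence, if distinct $i,i'\in B$ have $\langle g_i,g_{i'}\rangle>t_s$, one is an $s$-neighbor of the other. There are at most $2|B|D_s$ such ordered pairs. Bounding the diagonal by $|B|$ and applying (7) at level $\ell+1$ to the other terms gives

$$t_{\ell+2}|B|^2<|B|+t_{\ell+1}|B|^2+2|B|\sum_{s=\ell+1}^{T-1}\delta_sD_s.$$

Therefore $\delta_{\ell+1}|B|\le2U_{\ell+1}$, which again implies (8).

Summing (8) over the cells and maximizing over $j$ gives $\delta_\ell D_\ell\le2W_\ell U_{\ell+1}$. Hence $U_\ell\le3W_\ell U_{\ell+1}$. Since $U_T=bk$,

$$U_0\le bk\,3^T\prod_{\ell=0}^{T-1}\Big(1+\frac H{\ell+1}\Big)=U.\qquad\square$$

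**Step 3: stuck families are small.** We use a counting form of the linear programming bound, proved in Appendix 1.

**Lemma 3.** *Let $0<\varepsilon\le1/8$ and $r=\lceil54d\varepsilon^2\rceil$. Any unit vectors $u_1,\dots,u_n\in\mathbb R^d$ satisfy*

$$\sum_{i,j=1}^n(\langle u_i,u_j\rangle-2\varepsilon)_+\ge\varepsilon n^2\Big/\binom{d+r}r.$$

Split a stuck family into classes as follows. In case (i), group the members by $\lfloor\log_2\|g_i\|\rfloor$ modulo $\lceil\log_2k\rceil+1$. In case (ii), group them by $\lfloor\log_2\|g_i\|\rfloor$ itself, which gives at most $J+1$ classes.

Consider a class of size $n$. For distinct members with $\rho=\|g_i\|/\|g_j\|\le1$, let $G_{ij}$ be the cosine between their gradients. Since (3) fails,

$$G_{ij}\le\tau\rho+\gamma/\rho.\tag{9}$$

By the choice of classes, one of two things holds:

- $\rho<1/k$ and $\gamma=0$. Then (9) gives $G_{ij}<2\varepsilon$.
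- $\rho>1/2$. Then $(G_{ij}-2\varepsilon)_+\le2(\rho G_{ij}-\varepsilon)_+$.

As $\rho G_{ij}=\langle g_i,g_j\rangle/\|g_j\|^2$, Lemma 2 yields $\sum_{i,j}(G_{ij}-2\varepsilon)_+\le n(1+4U)$, including the diagonal. If $\varepsilon\le1/8$, Lemma 3 gives

$$n\le\frac{1+4U}{\varepsilon}\binom{d+r}r.$$

We have $r\le C(1+d/k^2)$, $d/r\le k^2$, $T\le C\log k$ and $H/T\le2+\Lambda/\log k$. Using $\binom{x+y}y\le(e(1+x/y))^y$, we obtain

$$\log n\le C\big(d/k^2+\log(2+\Lambda/\log k)\big)\log k.\tag{10}$$

If $\varepsilon>1/8$, then $k\le C$. By (9), all cosines in the class are at most $\tau+2\gamma\le(1+\tau)/2$. A volume comparison gives $n\le(1+2/\sqrt{1-\tau})^d$, so (10) holds here too.

After enlarging $C$, a stuck family has at most $N$ members in case (i), and at most $(J+1)N$ in case (ii).

**Step 4: leave one out.** Draw $M+1$ i.i.d. problems. Let $F$ consist of those with nonzero gradient that the rule rejects when the other $M$ form the pool. Rejection passes to subpools, so $F$ is stuck. By symmetry, the test problem belongs to $F$ with probability $\mathbb E|F|/(M+1)$. This proves both parts. $\square$

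### Necessity of the pool size

**Theorem 2.** *For every $k\ge1$ there are $n$ problems with squared loss, unit gradients and $a\equiv1$, where*

$$\log n\ge c\Big(\frac d{k^2}+\Big(1+\frac{\sqrt d}k\Big)\log d\Big),$$

*with the following property. For each problem, every prompt made of at most $k$ of the others, repetitions allowed, strictly increases the loss. No prompt made of the others, of any length, gains more than $\eta\tau/(3k)$.*

*Consequently $R(d,k,M)\ge1-M/n$, and $R(d,k,M)\ge\frac{n-1}{e(M+1)}$ for $M\ge n$.*

*Proof.* Let $\theta=\tau/(3k)$. Appendix 2 supplies this many unit vectors with pairwise inner products in $[0,\theta]$. Use them as gradients. For a prompt of $s$ other problems,

$$\langle g,m_S\rangle\le\frac{s\theta}{s+1},\qquad\|m_S\|^2\ge\frac s{(s+1)^2}.$$

Equality in (2) gives

$$\mathrm{Gain}(S)\le\frac{\eta s}{s+1}\Big(\theta-\frac\tau{s+1}\Big).$$

This is always below $\eta\theta$, and it is negative for $s\le k$. Thus rejection is forced whenever the test problem is absent from the pool.

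Under the uniform distribution, this has probability at least $1-M/n$. For the last claim, give $n-1$ problems mass $1/(M+1)$ each, put the remaining mass on the last problem, and use $(1-\frac1{M+1})^M\ge1/e$. $\square$

**Corollary.** *For fixed $\tau$ and $\Lambda$, and $2\le k\le\sqrt d$,*

$$\Omega\Big(\frac d{k^2}+\log d\Big)\le\log M^*(d,k)\le O\Big(\frac d{k^2}\log k\Big).$$

*For fixed $\tau$ and $\Lambda=O(\log d)$, we have $M^*(d,k(d))=d^{O(1)}$ if and only if $k(d)=\Omega(\sqrt d)$.*

*Proof.* Theorems 1 and 2 give $3n/4\le M^*\le4N$, which proves the first claim. If $k=\Omega(\sqrt d)$, apply Theorem 1 with $\min(k,\lceil\sqrt d\rceil)$ shots. If $k/\sqrt d\to0$ along a subsequence, Theorem 2 gives $\log M^*/\log d\to\infty$ along it. $\square$

In particular, take the uniform distribution from Theorem 2 with $k=1$, and a pool of sufficiently large polynomial size. With probability tending to $1$, **every single demonstration in the pool hurts, yet some set of at most $\lceil\sqrt d\rceil$ of them helps.**

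### Extension to simplified attention and selection

Liu et al. drop the softmax and select demonstrations by individual scores. Each simplification changes the answer, and so does removing the logit bound.

A *ranking rule* assigns to each test problem a linear order on problems. It outputs some subset of the first $k$ pool members in that order. The order may depend on the model and on the test solution, but not on the pool or the data distribution. This covers LMS3, including its rejection mechanism, when ties are broken by a fixed order on problems.

**Theorem 3.** *There are $n\ge e^{cd}$ problems with squared loss such that, for every $k\ge1$:*

*(a) Under linear attention with all key–query products equal to $1$, so that $m_S=\sum_{i\in S}g_i$, the uniform distribution forces rejection with probability at least $1-M/n$.*

*(b) The same holds under softmax attention with suitable weights, if $\Lambda$ is unrestricted.*

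*(c) Under softmax attention with $a\equiv1$, fix any ranking rule and any $M$ with $16k\le M\le n/16$. For some distribution, with probability at least $1/(256k)$, every nonempty subset of the top $k$ demonstrations increases the loss.*

*Proof.* By Appendix 2, take $n\ge e^{cd}$ unit gradients with pairwise inner products in $[0,\tau/6]$. For (a) and (b), suppose that the test problem is absent from the pool.

(a) A prompt of size $s$ has $\langle g,m_S\rangle\le s\tau/6$ and $\|m_S\|^2\ge s$, so its gain is negative.

(b) Give the $i$-th problem weight $(k+1)^i$. In a prompt of size at most $k$, the problem with the largest index receives more than half of the attention. Thus $\|m_S\|^2>1/4$, while $\langle g,m_S\rangle\le\tau/6$.

(c) Put $h=\lfloor M/(16k)\rfloor\ge M/(32k)$ and $\xi=1/(128k)$. Choose problems $Y_1,\dots,Y_h$ independently and uniformly. Define a distribution that draws a fresh uniform problem with probability $\xi$, and otherwise draws $Y_l$ for a uniform index $l$.

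Condition on the test problem being a fresh draw. Let $Z$ count the fresh draws in the pool, so that $\mathbb EZ\le h/4$. Call these draws and the $Y_l$ the *sources*.

Given the test problem and the component used by each draw, the $h+Z$ sources are i.i.d. The best-ranked source is therefore uniform among them, if ties between equal problems are broken at random. We bound three bad events:

- The best source is fresh. This has probability $\mathbb E[Z/(h+Z)]\le1/4$.
- The best source is a $Y_l$ drawn fewer than $k$ times. Each count is binomial with mean at least $15k$, so Chebyshev's inequality bounds this probability by $1/8$.
- Some source equals the test problem. This has probability at most $2M/n\le1/8$.

If none occurs, the top $k$ demonstrations are copies of one other problem, with gradient $u$. Every nonempty subset then has $m_S=wu$ with $w\ge1/2$. Its gain is at most $\eta w(\tau/6-\tau w)<0$.

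This happens with probability at least $\xi/2$ on average over the $Y_l$, and hence for some fixed choice of them. $\square$

## 4 JSS: Method Design

The proof of Theorem 1 gives a method, which we call **J**oint **S**imilarity–**S**tability selection (JSS):

1. If a single demonstration satisfies (3), return it.
2. Otherwise form the cells (4), and solve the convex quadratic program (5) for each.
3. If a cell of level $\ell$ has $\mathrm{Stab}(B)\le t_{\ell+2}\|g\|^2$, round its solution as in Lemma 1 and return the prompt.
4. Otherwise use zero-shot.

There are at most $TH=O((\Lambda+\log k)\log k)$ programs. The rounding can be made deterministic. The expectation in (6) is an explicit quadratic in independent choices, so the groups can be fixed one at a time without decreasing it. The method therefore runs in time polynomial in $M,d,k$ and $\Lambda$.

JSS keeps the two ingredients of LMS3: a similarity filter and a preference for small values. The difference is that it measures the norm of an *average* of values. Demonstrations with large values can then be stable together.

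| Attention | Selection | Shots | Worst-case probability of failing to beat zero-shot |
|---|---|---|---|
| Softmax | Optimal | $1$ | $\ge1/2$ up to $M=e^{cd}$ |
| Softmax | Optimal | $o(\sqrt d)$ | $\ge1/2$ for every polynomial $M$ |
| Linear | Optimal | Any | $\ge1/2$ up to $M=e^{cd}$ |
| Softmax | Ranking | $k$ | $\ge1/(256k)$ for $16k\le M\le e^{cd}$ |
| Softmax | **JSS** | $\lceil\sqrt d\rceil$ | $\le d^{O(1)}/M$ |

*Table 1: Comparison for large $d$ and $\Lambda=O(\log d)$. Test problems with $g=0$ are not counted as failures.*

JSS uses the test gradient. This is available for labeled queries, for instance when mining positive prompts to train a retriever (Rubin et al. 2022). Some such information is necessary for a distribution-free guarantee. Suppose $g=\pm e_1$, with a fair sign independent of the visible problem. Under the squared loss, any prompt chosen without the label then helps with probability at most $1/2$.

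## 5 Conclusion and Future Work

We determined when a demonstration pool must contain a prompt that beats zero-shot. One shot can require a pool exponential in $d$, and order $\sqrt d$ shots are necessary and sufficient for a polynomial pool. The improvement relies on softmax normalization and on choosing demonstrations jointly.

These are worst-case results for one head under (A1)–(A3), and we have not tested them on language models. Several heads and inexact gradients remain to be treated. A factor $\log k$ also remains in the exponent. It is inherited from coding theory: by Appendix 2, removing it from Theorem 1 would improve the order of the classical bound $\exp(O(d\theta^2\log(1/\theta)))$ on families of unit vectors with inner products in $[-\theta,\theta]$ (Alon 2003). This gap does not affect the $\sqrt d$ threshold.

## References

- Alon, N. 2003. Problems and results in extremal combinatorics I. *Discrete Math.*
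- Bai, S.; Laarhoven, T.; Stehlé, D. 2016. Tuple lattice sieving. *LMS J. Comput. Math.*
- Barg, A.; Nogin, D. 2006. Spectral approach to linear programming bounds on codes. *Probl. Inf. Transm.*
- Dai, D.; et al. 2023. Why can GPT learn in-context? *Findings of ACL.*
- Delsarte, P.; Goethals, J.-M.; Seidel, J. 1977. Spherical codes and designs. *Geom. Dedicata.*
- DeVore, R. 2007. Deterministic constructions of compressed sensing matrices. *J. Complexity.*
- Gupta, S.; Gardner, M.; Singh, S. 2023. Coverage-based example selection for in-context learning. *Findings of EMNLP.*
- Haussler, D.; Littlestone, N.; Warmuth, M. 1994. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.*
- Kabatiansky, G.; Levenshtein, V. 1978. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.*
- Laarhoven, T. 2026. A note on sphere packing bounds for tuple lattice sieving. arXiv:2609.08190.
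- Liu, J.; Huang, Z.; Wang, C.; Huang, X.; Zhai, C.; Chen, E. 2024. What makes in-context learning effective for mathematical reasoning: A theoretical analysis. arXiv:2412.12157.
- Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle.*
- Rubin, O.; Herzig, J.; Berant, J. 2022. Learning to retrieve prompts for in-context learning. *NAACL.*
- Schoenberg, I. 1942. Positive definite functions on spheres. *Duke Math. J.*
- von Oswald, J.; et al. 2023. Transformers learn in-context by gradient descent. *ICML.*
- Wang, H.; et al. 2026. Easier to judge than to find: Predicting in-context learning success for demonstration selection. arXiv:2605.18512.
- Ye, J.; et al. 2023. Compositional exemplars for in-context learning. *ICML.*
- Yin, D.; et al. 2018. Gradient diversity: A key ingredient for scalable distributed learning. *AISTATS.*

## Appendix 1: Proof of Lemma 3

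The argument adapts the spectral form of the linear programming method (Barg and Nogin 2006). Let $P_s$ be the orthonormal Gegenbauer polynomials for the sphere in $\mathbb R^d$, with $P_s(1)>0$ and $P_{-1}=0$. We use two standard facts. First, $(P_s(\langle u_i,u_j\rangle))_{i,j}$ is positive semidefinite for any unit vectors (Schoenberg 1942). Second,

$$xP_s=\beta_{s+1}P_{s+1}+\beta_sP_{s-1},\qquad\beta_s=\sqrt{\frac{s(s+d-3)}{(2s+d-2)(2s+d-4)}}\quad(s\ge1),$$

with $\beta_0=0$. Since $1\le r\le d$, we have $\beta_r^2\ge r/(6d)\ge9\varepsilon^2$.

Let $f$ be $P_{r-1}+P_r$, scaled so that $f(1)=1$. Put $G_{ij}=\langle u_i,u_j\rangle$ and $F_{ij}=f(G_{ij})$. The matrix $F$ is positive semidefinite with unit diagonal, so $|F_{ij}|\le1$. Its rank is at most $\binom{d+r}r$, the dimension of the space of polynomials of degree at most $r$ in $d$ variables.

By the recurrence, $(x-\beta_r)f$ is a positive multiple of $\beta_{r-1}P_{r-2}+\beta_{r+1}P_{r+1}$. Hence the matrix $((G_{ij}-\beta_r)F_{ij})_{i,j}$ is also positive semidefinite. Its trace inner product with $F$ is nonnegative, that is, $\sum_{i,j}(G_{ij}-\beta_r)F_{ij}^2\ge0$. Therefore

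$$\sum_{i,j}(G_{ij}-2\varepsilon)_+\ge\sum_{i,j}(G_{ij}-2\varepsilon)F_{ij}^2\ge\varepsilon\sum_{i,j}F_{ij}^2\ge\varepsilon\frac{(\operatorname{tr}F)^2}{\operatorname{rank}F}\ge\frac{\varepsilon n^2}{\binom{d+r}r}.\qquad\square$$

## Appendix 2: Nearly Orthogonal Gradients

For $0<\theta<1$, three standard constructions give unit vectors in $\mathbb R^d$ with pairwise inner products in $[0,\theta]$.

1. An orthonormal basis has $d$ vectors.

2. Draw $\lfloor e^{(d-1)\theta^2/16}\rfloor$ independent normalized sign vectors $v_i\in\mathbb R^{d-1}$. Hoeffding's inequality gives $\Pr(|\langle v_i,v_j\rangle|>\theta/2)\le2e^{-(d-1)\theta^2/8}$. By a union bound, some outcome has $|\langle v_i,v_j\rangle|\le\theta/2$ for all $i\ne j$. For any such family, the vectors $(\sqrt{\theta/2},\,v_i)/\sqrt{1+\theta/2}$ have the required inner products.

3. For $d\ge4$, take a prime $q\in(\sqrt d/2,\sqrt d]$. Use the normalized indicators in $\mathbb R^{q^2}$ of the graphs of all polynomials over $\mathbb F_q$ of degree at most $\lfloor\theta q\rfloor$ (DeVore 2007). Two graphs share at most $\theta q$ points, and there are at least $q^{\theta q}$ graphs.

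The largest of these families has size $n$ with

$$\log n\ge c_0\big(d\theta^2+(1+\theta\sqrt d)\log d\big)$$

for an absolute constant $c_0>0$. Theorem 2 uses $\theta=\tau/(3k)$, and Theorem 3 uses $\theta=\tau/6$. $\square$
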